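\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\mo}{\bm{m}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bd}{\bm{\mathsf{d}}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\tg}{\tilde{\gamma}}

\title[A Short Proof for Critical Batch Sizes]
{A Short Proof of the Existence of Critical Batch Sizes of Adaptive Methods for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Iiduka estimated a performance measure of adaptive methods from above and from below, and obtained from each estimate a critical batch size that minimizes the associated stochastic first-order oracle (SFO) complexity. We give a short proof of these results with the same assumptions and constants. Both estimates come from one scalar telescoping identity with a free parameter, and both critical batch sizes come from the arithmetic--geometric mean inequality. No matrix analysis or differentiation is needed. The same identity gives a stronger upper estimate without the additive momentum error. The two bounds on the number of steps are proved as thresholds for the estimates, which is the sense that the original proofs establish. An example shows that they are false when read as necessary conditions on the algorithm.
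\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}
\subsection{Background}
Deep neural networks are commonly trained by stochastic gradient descent (SGD), its momentum variant, or an adaptive method such as AdaGrad \cite{adagrad}, Adam \cite{adam}, or AMSGrad \cite{reddi}. The experiments of Shallue et al.\ \cite{shallue} and Zhang et al.\ \cite{zhang} indicate that a larger batch size $b$ reduces the number of steps $K$ proportionally at first, and much less afterwards. McCandlish et al.\ \cite{mccandlish} modeled this behavior by a hyperbolic tradeoff between $K$ and the SFO complexity $Kb$.

Iiduka \cite[Theorems 3.1--3.4]{iiduka} analyzed a general adaptive method without assuming convexity or Lipschitz smoothness. For an averaged variational inequality measure $\V$, these theorems give
\begin{align}\label{two}
\frac{E}{K}+\frac{F}{b}-G\leq \V\leq \frac{A}{K}+\frac{B}{b}+C+D,
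\end{align}
convert each side into a rational function of $b$ that counts steps, and find the batch size minimizing the corresponding SFO complexity. Sato and Iiduka \cite{sato} extended the upper estimate, with the same constants, to generative adversarial networks. A variant for momentum coefficients near one appears in \cite{iiduka2022}.

\subsection{Motivation}
The proof in \cite{iiduka}, which is the simplest complete proof of the four theorems that we know, works with squared distances in a varying matrix norm. It passes through three lemmas and two auxiliary theorems. Along the way it takes square roots of the preconditioners, bounds the operator norms of their inverses, and sums by parts, leaving a remainder that is estimated by a second telescoping sum. The conclusions about $b$ are then read from eight derivatives. Since the preconditioners are diagonal and the two sides of \eqref{two} have the same form, one expects a single scalar argument to suffice.

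\subsection{Goal}
Our goal is to give that argument. We merge the learning rate, the bias correction, and the preconditioner into one nondecreasing weight $w_k$ per coordinate. If $x_k$ is the displacement in that coordinate, then, for every real $r$,
\begin{align}\label{idea}
w_k(x_k^2-x_{k+1}^2)=w_k(r-x_{k+1}^2)-w_k(r-x_k^2).
\end{align}
The right-hand side telescopes once its first $w_k$ is replaced by $w_{k+1}$. This replacement can only decrease it if $r=0$, and can only increase it if $r\geq\sup_k x_k^2$. The two choices of $r$ give the two sides of \eqref{two}, with no remainder to estimate. Both minimizations then reduce to $t+c^2/t\geq 2c$.

The ingredients have a history. Telescoping squared distances is the standard device of regret analysis \cite{zinkevich,adagrad,reddi}, and the scalar inequality that we draw from \eqref{idea} is a form of Abel's inequality. Potential-function proofs are surveyed by Bansal and Gupta \cite{bansal}, and Ene et al.\ \cite{ene} apply them to diagonal preconditioners; $w_k(r-x_k^2)$ is a shifted version of the usual potential. We keep from \cite{iiduka} the decomposition of $\V$ into three terms, the second-moment bound, and the Cauchy--Schwarz estimate that produces $D$, and we prove all of them below. To remove $D$ (Theorem \ref{thm:5}), we use the observation of Alacaoglu et al.\ \cite[Section 3.1]{alacaoglu} that the momentum term also telescopes when there is no projection.

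\section{Nonconvex Optimization and Deep Learning Optimizers}\label{sec:2}
\subsection{Nonconvex optimization}
We use the setting and the labels of \cite{iiduka}. Write $[n]:=\{1,\ldots,n\}$ and $\|\bx\|_{\HH}^2:=\bx^\top\HH\bx$. Given a loss function $L\colon\mathbb{R}^d\to\mathbb{R}$ and a set $\mathcal{S}\subset\mathbb{R}^d$, the problem is to approximate a point of
\begin{align*}
\mathrm{VI}(\mathcal{S},\nabla L):=\left\{\bt^*\in\mathcal{S}\colon(\bt^*-\bt)^\top\nabla L(\bt^*)\leq0\text{ for all }\bt\in\mathcal{S}\right\}.
\end{align*}

\subsection{Deep learning optimizers}
An oracle supplies stochastic gradients $\mathsf{G}_\xi(\bt)$ at the iterates $\bt_k\in\mathcal{S}$, subject to the following conditions.
\begin{enumerate}
\item[(S1)] $L$ is of class $C^1$.
\item[(S2)] The samples $\xi_{k,j}$ are independent. Conditionally on the samples drawn before step $k$, the error $\mathsf{G}_{\xi_{k,j}}(\bt_k)-\nabla L(\bt_k)$ has mean zero and mean squared norm at most $\sigma^2$.
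\item[(S3)] Step $k$ uses the average $\bg_k:=b^{-1}\sum_{j\in[b]}\mathsf{G}_{\xi_{k,j}}(\bt_k)$.
\end{enumerate}
Fix $\alpha>0$ and $\beta,\gamma\in[0,1)$, and put $\tb:=1-\beta$ and $\tg:=1-\gamma$. From a given point $\bt_0\in\mathcal{S}$ and $\mo_{-1}:=\bm{0}$, the optimizer computes, for $k\geq0$,
\begin{align}\label{algo}
\mo_k:=\beta\mo_{k-1}+\tb\bg_k,\quad
\bd_k:=-\frac{\HH_k^{-1}\mo_k}{1-\gamma^{k+1}},\quad
\bt_{k+1}:=\bt_k+\alpha\bd_k.
\end{align}
The matrix $\HH_k=\mathsf{diag}(h_{k,i})$ has positive diagonal entries and is determined by the samples of steps $0,\ldots,k$. The conditions on it are as follows.
\begin{enumerate}
\item[(A1)] $h_{k,i}\leq h_{k+1,i}$ for all $k$ and $i$.
\item[(A2)] $\Ex[h_{k,i}]\leq H$ for all $k$ and $i$.
\end{enumerate}
As in \cite{iiduka}, $h_0^*:=\min_i h_{0,i}$ is treated as a constant. If $\HH_0$ is random, $h_0^*$ stands for a deterministic positive lower bound on this minimum. Performance after $K$ steps, relative to $\bt\in\mathcal{S}$, is measured by
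\begin{align*}
\V(K,\bt):=\frac1K\sum_{k=1}^K\Ex\left[(\bt_k-\bt)^\top\nabla L(\bt_k)\right],
\end{align*}
which is compared with $\epsilon^2$ and $\delta\epsilon^2$ for given $\epsilon>0$ and $\delta\in(0,1]$. Statements about convexity and minimization treat $b$ as a real variable, with all other constants fixed.

\section{Main Results}\label{sec:3}
Fix $\bt\in\mathcal{S}$ and define
\begin{align*}
\bx_k:=\bt_k-\bt,\qquad w_{k,i}:=\frac{(1-\gamma^{k+1})h_{k,i}}{\alpha}.
\end{align*}
The update of $\bt_k$ in \eqref{algo} becomes
\begin{align}\label{update}
m_{k,i}=w_{k,i}(x_{k,i}-x_{k+1,i}),
\end{align}
and (A1) gives
\begin{align}\label{weights}
w_{k,i}\leq w_{k+1,i},\qquad \tg h_0^*\leq\tg h_{k,i}\leq\alpha w_{k,i}\leq h_{k,i}.
\end{align}
We split $2\bx_k^\top\mo_k$ into
\begin{align*}
T_k:=(\bx_k+\bx_{k+1})^\top\mo_k\quad\text{and}\quad Q_k:=(\bx_k-\bx_{k+1})^\top\mo_k.
\end{align*}
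Because $\tb\bg_k=\mo_k-\beta\mo_{k-1}$ and $\bg_k$ is unbiased (see Lemma \ref{lem:moment}),
\begin{align}\label{key}
2\tb K\,\V(K,\bt)=\sum_{k=1}^K\Ex\left[T_k+Q_k-2\beta\bx_k^\top\mo_{k-1}\right].
\end{align}
Theorems \ref{thm:1}--\ref{thm:4} below are numbered as in \cite{iiduka}. All proofs are in the Appendix.

\subsection{Lower bound of $K$}
The upper estimate of $\V$ uses two conditions.
\begin{enumerate}
\item[(L1)] For some $P>0$, $\Ex[\|\nabla L(\bt_k)\|^2]\leq P^2$ for all $k$.
\item[(L2)] Each $\bt\in\mathcal{S}$ has a constant $\Dist(\bt)>0$ such that, almost surely, $(\theta_{k,i}-\theta_i)^2\leq\Dist(\bt)$ for all $k$ and $i$.
\end{enumerate}

\begin{thm}\label{thm:1}
Assume (S1)--(S3), (A1)--(A2), and (L1)--(L2). For all $\bt\in\mathcal{S}$ and $K\geq1$,
\begin{align}\label{upper}
\V(K,\bt)\leq\frac AK+\frac Bb+C+D,
\end{align}
where
\begin{align*}
A&:=\frac{d\,\Dist(\bt)H}{2\alpha\tb},&
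B&:=\frac{\sigma^2\alpha}{2\tb\tg^2h_0^*},\\
C&:=\frac{P^2\alpha}{2\tb\tg^2h_0^*},&
D&:=\frac{\beta}{\tb}\sqrt{d\,\Dist(\bt)(\sigma^2+P^2)}.
\end{align*}
Let $\epsilon^2>C+D$ and $b>B/\{\epsilon^2-(C+D)\}$. The right-hand side of \eqref{upper} is at most $\epsilon^2$ if and only if
\begin{align*}
K\geq\underline{K}_\epsilon(b):=\frac{Ab}{\{\epsilon^2-(C+D)\}b-B},
\end{align*}
and every such $K$ satisfies $\V(K,\bt)\leq\epsilon^2$. The function $\underline{K}_\epsilon$ is convex and nonincreasing. If $B>0$, it is strictly decreasing and exceeds $A/\{\epsilon^2-(C+D)\}$.
\end{thm}

\begin{thm}\label{thm:2}
In the setting of Theorem \ref{thm:1}, let $B>0$. Then $\underline{K}_\epsilon(b)b$ is convex, and its unique minimizer and its minimum are
\begin{align*}
b_*=\frac{2B}{\epsilon^2-(C+D)},\qquad
\underline{K}_\epsilon(b_*)b_*=\frac{4AB}{\{\epsilon^2-(C+D)\}^2}.
\end{align*}
\end{thm}

\subsection{Upper bound of $K$}
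For the lower estimate of $\V$, suppose that there are $\bt^*\in\mathrm{VI}(\mathcal{S},\nabla L)$, $c_1\in[0,1]$, $c_2\geq0$, and $X(\bt^*)>0$ such that, for all $k\geq1$, the following hold with finite expectations.
\begin{enumerate}
\item[(U1)] $\Ex[\|\bd_k\|_{\HH_k}^2]\geq c_1\sigma^2/b$.
\item[(U2)] $\Ex[(\bt^*-\bt_k)^\top\mo_{k-1}]\geq-c_2(\sigma^2/b+P^2)$.
\item[(U3)] $\tg\,\Ex[\|\bt_1-\bt^*\|_{\HH_1}^2]-\Ex[\|\bt_{k+1}-\bt^*\|_{\HH_k}^2]\geq X(\bt^*)$.
\end{enumerate}

\begin{thm}\label{thm:3}
Assume (S1)--(S3), (A1), (L1), and (U1)--(U3). For all $K\geq1$,
\begin{align}\label{lower}
\V(K,\bt^*)\geq\frac EK+\frac Fb-G,
\end{align}
where
\begin{align*}
E:=\frac{X(\bt^*)}{2\alpha\tb},\qquad
F:=\frac{\sigma^2(c_1\alpha\tg-2c_2\beta)}{2\tb},\qquad
G:=\frac{c_2\beta P^2}{\tb}.
\end{align*}
Let $F\geq0$ and $b>F/(\delta\epsilon^2+G)$. The right-hand side of \eqref{lower} is at least $\delta\epsilon^2$ if and only if
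\begin{align*}
K\leq\overline{K}_{\epsilon,\delta}(b):=\frac{Eb}{(\delta\epsilon^2+G)b-F},
\end{align*}
and every such $K$ satisfies $\V(K,\bt^*)\geq\delta\epsilon^2$. The function $\overline{K}_{\epsilon,\delta}$ is convex and nonincreasing. If $F>0$, it is strictly decreasing and exceeds $E/(\delta\epsilon^2+G)$.
\end{thm}

\begin{thm}\label{thm:4}
In the setting of Theorem \ref{thm:3}, let $F>0$. Then $\overline{K}_{\epsilon,\delta}(b)b$ is convex, and its unique minimizer and its minimum are
\begin{align*}
b^*=\frac{2F}{\delta\epsilon^2+G},\qquad
\overline{K}_{\epsilon,\delta}(b^*)b^*=\frac{4EF}{(\delta\epsilon^2+G)^2}.
\end{align*}
\end{thm}

\subsection{Discussion}\label{subsec:disc}
Positivity of $B$ and $F$ is also stipulated in \cite[Section 1.3]{iiduka}. It cannot be dropped: if one of them vanishes, the corresponding step count is constant, and its product with $b$ has no minimizer on $b>0$.

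The wording in \cite{iiduka} describes $\underline{K}_\epsilon$ as a lower bound on the number of steps satisfying $\V\leq\epsilon^2$, and $\overline{K}_{\epsilon,\delta}$ as an upper bound on the number satisfying $\V\geq\delta\epsilon^2$. The proofs there impose these inequalities on the right-hand sides of \eqref{upper} and \eqref{lower}, and we have stated the theorems accordingly. The later statements \cite[Theorem 3.2]{sato} and \cite[Theorem 3.1(ii)]{iiduka2022} likewise give sufficient numbers of steps. The reading in which $\V\leq\epsilon^2$ itself forces $K\geq\underline{K}_\epsilon(b)$, or $\V\geq\delta\epsilon^2$ forces $K\leq\overline{K}_{\epsilon,\delta}(b)$, is false (Section \ref{sec:4}). When both theorems apply with $\bt=\bt^*$, the correct statement about the first successful step, by \eqref{upper}, \eqref{lower}, and Lemma \ref{lem:batch}, is
\begin{align*}
\overline{K}_{\epsilon,1}(b)\leq\min\left\{K\geq1\colon\V(K,\bt^*)\leq\epsilon^2\right\}\leq\left\lceil\underline{K}_\epsilon(b)\right\rceil.
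\end{align*}

Our lemmas also yield the following result, which is not needed for Theorems \ref{thm:1}--\ref{thm:4}.

\begin{thm}\label{thm:5}
Assume (S1)--(S3), (A1)--(A2), and (L1)--(L2). For all $\bt\in\mathcal{S}$ and $K\geq1$,
\begin{align}\label{noD}
\V(K,\bt)\leq(1+\beta)\left\{\frac AK+\tg\left(\frac Bb+C\right)\right\}.
\end{align}
\end{thm}

To compare \eqref{noD} with \eqref{upper}, note that the Cauchy--Schwarz inequality alone gives $\V(K,\bt)\leq P\sqrt{d\,\Dist(\bt)}$. Averaging this trivial bound and \eqref{noD}, with respective weights $\beta/(1+\beta)$ and $1/(1+\beta)$, gives back \eqref{upper}. On the other hand, $D$ is at least the trivial bound whenever $\beta\geq1/2$, so \eqref{upper} says nothing more for the usual choice $\beta=0.9$. In \eqref{noD}, every term that does not decay with $K$ carries the factor $\alpha$.

\section{Numerical Example}\label{sec:4}
The following example can be computed exactly. Let $\mathcal{S}=\mathbb{R}$, $L(\theta)=\theta^2/2$, $\theta^*=0$, and $\mathsf{G}_\xi(\theta)=\theta+\xi$, where $\xi=\pm1$ with equal probability. Run SGD ($\beta=\gamma=0$, $\HH_k=1$) with $\alpha=1/2$ and $\theta_0=2$. Then $\theta_{k+1}=(\theta_k-\bar\xi_k)/2$, where $\bar\xi_k$ is the batch mean of the signs. Hence $|\theta_k|\leq2$ and $|m_k|\leq3$. In particular, $L$ may be made nonconvex outside $[-3,3]$ without affecting the run. The moments $s_k:=\Ex[\theta_k^2]$ obey $s_{k+1}=(s_k+1/b)/4$, so
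\begin{align*}
s_k=\frac1{3b}+4^{-k}\left(4-\frac1{3b}\right),\qquad \V(K,0)=\frac1K\sum_{k=1}^Ks_k.
\end{align*}
All of the assumptions hold, for every $b$, with
\begin{align*}
\sigma^2=H=h_0^*=c_1=1,\quad P^2=\Dist(0)=4,\quad c_2=2,\quad X(0)=\frac{11}{16}.
\end{align*}
Indeed, for $k\geq1$ we have $\Ex[\mathsf{d}_k^2]=s_k+1/b$, $|\theta_km_{k-1}|\leq6$, and $s_1-s_{k+1}\geq s_1-s_2\geq11/16$. Thus $A=4$, $B=F=1/4$, $C=1$, $D=G=0$, and $E=11/16$.

Take $b=1$, $\epsilon^2=3/2$, and $\delta=2/9$. Then $\underline{K}_\epsilon(1)=16$ and $\overline{K}_{\epsilon,\delta}(1)=33/4$, whereas
\begin{align*}
\delta\epsilon^2=\frac13<\V(K,0)\leq\frac54<\epsilon^2\quad\text{for every }K\geq1.
\end{align*}
So neither $K\geq\underline{K}_\epsilon(b)$ nor $K\leq\overline{K}_{\epsilon,\delta}(b)$ is necessary for $\delta\epsilon^2\leq\V\leq\epsilon^2$.

\section{Conclusion}
We derived both estimates of \cite{iiduka} from one scalar identity, and both critical batch sizes from the arithmetic--geometric mean inequality. Applying the identity to the momentum term as well removes the error $D$. The batch sizes $b_*$ and $b^*$ minimize the SFO complexities attached to the two estimates. We make no claim that they coincide with the minimizer of the actual SFO complexity.

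\appendix
\section{Appendix}
We use the notation of Section \ref{sec:3} and abbreviate $R:=\Dist(\bt)$ and $M:=\sqrt{\sigma^2/b+P^2}$. Inequalities between random variables are meant almost surely.

\subsection{Lemmas}
\begin{lem}\label{lem:tel}
Under (A1), for $0\leq j\leq n$,
\begin{align*}
\sum_{i=1}^d\left(w_{j,i}x_{j,i}^2-w_{n,i}x_{n+1,i}^2\right)\leq\sum_{k=j}^nT_k\leq R\sum_{i=1}^dw_{n,i},
\end{align*}
where the second inequality also assumes (L2).
\end{lem}

\begin{proof}
Fix a coordinate and omit its index. By \eqref{update}, its contribution to $T_k$ is
\begin{align*}
w_k(r-x_{k+1}^2)-w_k(r-x_k^2)
\end{align*}
for any $r$. For each $k<n$, replace the first $w_k$ by $w_{k+1}\geq w_k$. The sum over $k$ then telescopes to
\begin{align*}
w_n(r-x_{n+1}^2)-w_j(r-x_j^2).
\end{align*}
For $r=0$ the replacement does not increase any term, which gives the first inequality. For $r=R$ it does not decrease any term, and the last display is at most $Rw_n$.
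\end{proof}

\begin{lem}\label{lem:moment}
Under (S1)--(S3), (A1), and (L1), identity \eqref{key} holds and, for all $k\geq0$,
\begin{align*}
\Ex[\|\mo_k\|^2]\leq M^2,\qquad \Ex[Q_k]\leq\frac{\alpha M^2}{\tg h_0^*}=2\tb\tg\left(\frac Bb+C\right).
\end{align*}
\end{lem}

\begin{proof}
Given the samples before step $k$, the vector $\bg_k$ has mean $\nabla L(\bt_k)$ and variance at most $\sigma^2/b$, so $\Ex[\|\bg_k\|^2]\leq M^2$. The same bound holds for $\mo_k$, which is a fixed convex combination of $\bm{0},\bg_0,\ldots,\bg_k$. By \eqref{update} and \eqref{weights},
\begin{align*}
Q_k=\sum_{i=1}^d\frac{m_{k,i}^2}{w_{k,i}}\leq\frac{\alpha\|\mo_k\|^2}{\tg h_0^*}.
\end{align*}
These two relations also show inductively that $\bx_k$ is square integrable, so every term of \eqref{key} is integrable. Finally, conditioning gives $\Ex[\bx_k^\top\bg_k]=\Ex[\bx_k^\top\nabla L(\bt_k)]$, and
\begin{align*}
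2\tb\,\bx_k^\top\bg_k=2\bx_k^\top(\mo_k-\beta\mo_{k-1})=T_k+Q_k-2\beta\bx_k^\top\mo_{k-1}.
\end{align*}
Taking expectations and summing proves \eqref{key}.
\end{proof}

\begin{lem}\label{lem:batch}
Let $a,\eta>0$ and $c\geq0$, and put $\kappa(b):=ab/(\eta b-c)$ for $b>c/\eta$. For $K>0$, the numbers $a/K+c/b-\eta$ and $\kappa(b)-K$ have the same sign. The function $\kappa$ is convex and nonincreasing, and $\kappa(b)b$ is convex. If $c>0$, then $\kappa$ is strictly decreasing, $\kappa>a/\eta$, and $\kappa(b)b\geq4ac/\eta^2$ with equality exactly at $b=2c/\eta$.
\end{lem}

\begin{proof}
The claim about signs follows from $\eta-c/b=a/\kappa(b)$. In the increasing affine variable $t:=\eta b-c>0$,
\begin{align*}
\kappa(b)=\frac a\eta\left(1+\frac ct\right),\qquad
\kappa(b)b=\frac a{\eta^2}\left(2c+t+\frac{c^2}t\right).
\end{align*}
The function $1/t$ is positive, convex, and strictly decreasing, and $t+c^2/t\geq2c$ with equality exactly at $t=c$.
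\end{proof}

\subsection{Proof of Theorems \ref{thm:1} and \ref{thm:2}}
\begin{proof}
Lemma \ref{lem:tel}, \eqref{weights}, and (A2) give
\begin{align}\label{Tbound}
\sum_{k=1}^K\Ex[T_k]\leq\frac{dRH}\alpha=2\tb A.
\end{align}
Since $\|\bx_k\|^2\leq dR$ and $b\geq1$, the Cauchy--Schwarz inequality and Lemma \ref{lem:moment} give $-2\beta\Ex[\bx_k^\top\mo_{k-1}]\leq2\beta\sqrt{dR}\,M\leq2\tb D$. Inserting these two bounds and the bound on $\Ex[Q_k]$ into \eqref{key}, we obtain
\begin{align*}
\V(K,\bt)\leq\frac AK+\tg\left(\frac Bb+C\right)+D.
\end{align*}
This implies \eqref{upper} because $\tg\leq1$. The remaining assertions are Lemma \ref{lem:batch} with $(a,c,\eta)=(A,B,\epsilon^2-C-D)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:3} and \ref{thm:4}}
\begin{proof}
Take $\bt=\bt^*$. Lemma \ref{lem:tel}, \eqref{update}, and \eqref{weights} give
\begin{align*}
\sum_{k=1}^KT_k&\geq\frac{\tg\|\bx_1\|_{\HH_1}^2-\|\bx_{K+1}\|_{\HH_K}^2}\alpha,\\
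Q_k&=\alpha^2\sum_{i=1}^dw_{k,i}\mathsf{d}_{k,i}^2\geq\alpha\tg\|\bd_k\|_{\HH_k}^2.
\end{align*}
Applying (U3), (U1), and (U2) to the three terms of \eqref{key}, in that order, we obtain
\begin{align*}
2\tb\,\V(K,\bt^*)\geq\frac{X(\bt^*)}{\alpha K}+\frac{\alpha\tg c_1\sigma^2}b-2\beta c_2\left(\frac{\sigma^2}b+P^2\right),
\end{align*}
which is \eqref{lower}. The remaining assertions are Lemma \ref{lem:batch} with $(a,c,\eta)=(E,F,\delta\epsilon^2+G)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:5}}
\begin{proof}
By definition, $-2\bx_k^\top\mo_{k-1}=Q_{k-1}-T_{k-1}$. Hence \eqref{key} reads
\begin{align*}
2\tb K\,\V(K,\bt)=\sum_{k=1}^K\Ex[Q_k+T_k]+\beta\sum_{k=0}^{K-1}\Ex[Q_k-T_k].
\end{align*}
The first inequality of Lemma \ref{lem:tel} and (L2) give $-\sum_{k=0}^{K-1}T_k\leq R\sum_iw_{K-1,i}$, and the expectation of the right-hand side is at most $2\tb A$. Together with \eqref{Tbound} and Lemma \ref{lem:moment}, this bounds each of the two sums by $2\tb\{A+K\tg(B/b+C)\}$, which proves \eqref{noD}.
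\end{proof}

\end{document}
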